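# A Sharp Threshold at the Uniform Law for Dense Contingency Tables with Block Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative integer matrices with given row and column sums can be sampled uniformly in expected polynomial time. We also prescribe the sums over a grid of blocks, and we weight tables by the symmetric Dirichlet–multinomial law with a fixed rational parameter α. This law is uniform at α = 1. For every α < 1, approximate counting and sampling are intractable unless NP = RP, even for unary margins that all exceed any fixed power of the number of cells. For α ≥ 1, both take polynomial time once all margins exceed an explicit polynomial. The hard instances use no forbidden cells, cell bounds, or cell-dependent weights.

## 1 Introduction

For nonnegative integer matrices $r,b,c$, consider the set of nonnegative integer arrays

$$\Omega(r,b,c)=\Big\{(X_{ijkl}) : \sum_{k,l}X_{ijkl}=r_{ij},\ \ \sum_{i,l}X_{ijkl}=b_{jk},\ \ \sum_{i,j}X_{ijkl}=c_{kl}\Big\}.$$

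Its elements are matrices with rows $(i,j)$ and columns $(k,l)$, whose row sums, column sums, and block sums are prescribed. Call the margins *consistent* if $\sum_i r_{ij}=\sum_k b_{jk}$ and $\sum_j b_{jk}=\sum_l c_{kl}$. Two rounds of the greedy two-way construction then produce a table. Let $d$ be the number of cells and $N$ the total.

For $\alpha>0$ put

$$w_\alpha(x)=\frac{\alpha(\alpha+1)\cdots(\alpha+x-1)}{x!},\qquad w_\alpha(X)=\prod_{i,j,k,l} w_\alpha(X_{ijkl}),\qquad Z_\alpha=\sum_{X\in\Omega(r,b,c)}w_\alpha(X),$$

and let $\pi_\alpha=w_\alpha/Z_\alpha$. This is the law of the counts, given their margins, under a symmetric Dirichlet prior on the cell probabilities [12]. The value $\alpha=1$ gives the uniform law used by Diaconis and Efron [5], and $\alpha=1/2$ corresponds to the Jeffreys prior.

**Theorem 1.1.** *Fix a rational $\alpha>0$.*

(i) *Suppose $\alpha<1$ and NP ≠ RP. For every integer $C\ge1$ there is $\delta=\delta(C)>0$ with the following property. On consistent margins with all entries at least $d^C$, no randomized algorithm running in time polynomial in $N$ can estimate $Z_\alpha$ within a factor $2^{N^\delta}$ with probability $3/4$. No such algorithm can sample within total variation $1/2$ of $\pi_\alpha$.*

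(ii) *Suppose $\alpha\ge1$. On consistent margins with all entries at least $(d+\alpha)^5$, one can estimate $Z_\alpha$ within a factor $1+\epsilon$ with probability $3/4$, and sample within total variation $\epsilon$ of $\pi_\alpha$, in time polynomial in $d,\log N,1/\epsilon$.*

For $C=6$ the hard instances satisfy the margin condition of (ii), so the threshold on that class is exactly the uniform law. Part (i) is the main result; part (ii) adapts known rounding arguments. The hard margins are nearly constant. All block sums agree up to a factor $1+o(1)$, as do all column sums, and all row sums are equal apart from one row for each $j$.

The construction also gives hardness very close to the uniform law, and an unconditional bottleneck.

**Theorem 1.2.** *Fix $C$, and let $\delta=\delta(C)$.*

(i) *Theorem 1.1(i) remains true when $\alpha$ is part of the input and satisfies $1-N^{-\delta}\le\alpha<1$.*

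(ii) *For every rational $0<\alpha<1$ there are consistent margins, with all entries at least $d^C$ and with $N$ arbitrarily large, for which the following holds. Every Markov chain with stationary law $\pi_\alpha$ that leaves at least three slices $X_{\cdot j\cdot\cdot}$ unchanged in each step has mixing time at least $2^{N^\delta}$.*

In (i), every possible cell weight lies between $1-N^{-\delta}(1+\ln N)$ and $1$.

**Two-way tables.** With a single block, $\Omega(r,b,c)$ is the usual set of contingency tables. Dyer, Kannan, and Mount [9] and Morris [17] sample it almost uniformly when the margins are large. The preprint [18] removes every condition on the margins and obtains exact uniformity in expected polynomial time. Its companion [19] gives a fully polynomial randomized approximation scheme (FPRAS) with cell bounds, and Chen and Liu [4] give one with log-concave entry weights. The sequence $w_\alpha$ is log-concave exactly when $\alpha\ge1$.

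Theorem 1.1 shows that an extension of [18] to block sums cannot reach any $\alpha<1$ unless NP = RP, even for polynomially large margins. It does not settle the uniform law with block sums and small margins, or the case $\alpha<1$ without block sums.

**Several margins.** A hierarchical model prescribes a fixed family of marginals of a multiway table. It is *decomposable* if these are the marginals on the maximal cliques of a chordal graph. Margins that agree on intersections then always admit a table [15]. Our model is the path on four vertices. Dobra [7] shows that $2\times2$ moves connect the tables of every decomposable model. In our model such a move changes at most two slices, so Theorem 1.2(ii) covers these moves and their heat-bath versions.

For each non-decomposable model, feasibility is already NP-complete, by Irving and Jerrum [13] and Atserias and Kolaitis [1]. That source of hardness is absent for decomposable models.

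**Corollary 1.3.** *Theorem 1.1 holds for every fixed decomposable model whose graph has an induced path on four vertices.*

Thus, for $\alpha<1$ and assuming NP ≠ RP, a hierarchical model can have an FPRAS for all margins only if it is decomposable and has no such path.

**Proof strategy.** Section 2 treats a continuous problem. Each edge of a graph splits its mass between its ends in Beta proportions, and Gaussian penalties keep the vertex loads near given targets. When $\alpha<1$, a long path sends almost all its mass in one direction, so the model concentrates on solutions of an NP-hard orientation problem. Amplification by long chains goes back to Jerrum, Valiant, and Vazirani [14]. The preference for extreme splits also underlies the hardness of $L_p$ minimization for $p<1$ [11].

The main task is to produce this graph from margins alone. We add many rows with equal sums, called the *bath*. Section 3 proves that their block and column sums are Gaussian, with small relative error, far into the tails. Section 4 sums out the bath. A small shift of the margins then acts on the remaining rows as an external field, which confines each of them to two cells. The column constraints survive as sharp Gaussian penalties. The block constraints are spread over many more columns and leave essentially nothing but the field. Mass concentrating in a few cells is familiar from Barvinok [2] and Dittmer, Lyu, and Pak [6]; block sums let us arrange such cells along an arbitrary graph.

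Section 5 gives the algorithm for $\alpha\ge1$, and Section 6 completes the proofs.

## 2 Soft orientations and polarized wires

This section builds a continuous model whose mass lies near the solutions of an NP-hard problem. Throughout Sections 2–4, $0<\alpha<1$.

Let $\rho(y)\propto(y(1-y))^{\alpha-1}$ be the Beta$(\alpha,\alpha)$ density. It is symmetric and decreases on $(0,1/2]$. Its normalizing integral is at most $2\cdot2^{1-\alpha}\int_0^{1/2}y^{\alpha-1}dy=4^{1-\alpha}/\alpha$, so

$$\rho\ge\rho(1/2)\ge\alpha.\tag{2.1}$$

### 2.1 Networks

A *network* is a loopless directed multigraph. Its links $j$ have positive integer sizes $a_j$, its vertices $k$ have nonnegative integer targets $\tau_k$, and $\sum a_j=\sum\tau_k$. Given $\xi_j\in[0,1]$, link $j$ sends $a_j\xi_j$ to its head and $a_j(1-\xi_j)$ to its tail. The *load* of a vertex is the total it receives. Put

$$Q(\xi)=\sum_k(\mathrm{load}_k(\xi)-\tau_k)^2.$$

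An *orientation* is a 0/1 vector $o$ indexed by the links. It is *exact* if $Q(o)=0$.

Deciding whether an exact orientation exists is NP-hard for sizes in $\{1,3\}$, by a routine reduction from Exact Cover by 3-Sets [10]. Given $m\ge q$ triples on $3q$ elements, join each triple to its elements by links of size 1 and to a sink by a link of size 3. Give the triples target 3, the elements target 1, and the sink target $3(m-q)$. Each triple must receive either its large link alone or its three small links alone. Exact orientations therefore correspond to exact covers, formed by the triples of the first kind.

Fix a network $H$ with sizes in $\{1,3\}$. Let $n$ be an integer that is at least its number of vertices, its total size, $1/\alpha$, $1/(1-\alpha)$, and a large absolute constant. We use

$$L=2n^3+1,\qquad \varepsilon=\frac1{8n},\qquad n^7\le\Lambda\le2n^7,\tag{2.2}$$

where $\Lambda$ may be any real number in this range.

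### 2.2 One wire

For $a\in\{4,12\}$ and independent $\xi_1,\dots,\xi_L$ with density $\rho$, set

$$W=\exp\Big(-a^2\Lambda^2\sum_{t<L}(\xi_{t+1}-\xi_t)^2\Big),\qquad z_a=\mathbb EW.$$

Call the sequence *low* if every $\xi_t\le\varepsilon$, and *high* if every $\xi_t\ge1-\varepsilon$.

**Lemma 2.1 (Polarization).** *We have $z_a\ge e^{-n^4}$ and*

$$\mathbb E[W;\text{ neither low nor high}]\le2^{-n^2}z_a.\tag{2.3}$$

*Moreover, some interval $J\subseteq[0,\varepsilon]$ of length at most $\Lambda^{-2}$ satisfies*

$$\mathbb E[W;\text{ low},\ \xi_1,\xi_L\in J]\ge z_a/(4\Lambda^4).\tag{2.4}$$

*Proof.* Let $\gamma=\int_{\mathbb R} e^{-a^2\Lambda^2y^2}dy=\sqrt\pi/(a\Lambda)$. Restrict $\xi_1$ to $[\varepsilon/48,\varepsilon/24]$ and each increment to absolute value at most $\varepsilon/(48L)$. Every $\xi_t$ then lies in $(0,\varepsilon/16)$. Each restriction removes at most a fraction $2e^{-(n^3/288)^2}\le1/(2L)$ of its Gaussian integral. Hence

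$$z_a\ge\frac{\varepsilon}{96}\,\rho(\varepsilon/16)^L\gamma^{L-1}\ge e^{-n^4},\tag{2.5}$$

where the last step uses (2.1).

If some increment exceeds $\varepsilon/(2L)$ in absolute value, then $W\le e^{-n^6/144}$. Otherwise the sequence has range less than $\varepsilon/2$. If it is also neither low nor high, it stays in $[\varepsilon/2,1-\varepsilon/2]$. Such sequences contribute at most $\rho(\varepsilon/2)^L\gamma^{L-1}$. Since $\rho(\varepsilon/2)\le4^{-(1-\alpha)}\rho(\varepsilon/16)$ and $(1-\alpha)L\ge2n^2$, this is at most $768n\cdot4^{-2n^2}z_a$. Together with (2.5), the two cases give (2.3).

For (2.4) we reflect in the middle variable. Given a bounded function $f$, let $\hat f(y)$ be the conditional expectation, given $\xi_{(L+1)/2}=y$, of the product of $f(\xi_1)$, the first $(L-1)/2$ factors of $W$, and the indicator that $\xi_1,\dots,\xi_{(L+1)/2}\le\varepsilon$. The map $f\mapsto\hat f$ is linear, and

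$$\mathbb E[f(\xi_1)f(\xi_L)W;\text{ low}]=\|\hat f\|_{L^2(\rho)}^2.$$

For $f=1_{[0,\varepsilon]}$ this is at least $z_a/4$, by (2.3) and symmetry. Partition $[0,\varepsilon]$ into at most $\Lambda^2$ intervals of length at most $\Lambda^{-2}$ and apply the triangle inequality. ∎

### 2.3 The mass of exact orientations

Build a network $G$ from $H$ as follows.

1. Replace each link $f$ by a *wire*: a directed path of $L$ links of size $4a_f$, whose inner vertices have target $4a_f$.
2. Change the target of each old vertex $k$ to $4\tau_k+1$.
3. Add a vertex $*$ with target $|V(H)|$, and a *slack* link of size 2 from $*$ to each old vertex.

The sizes and targets again have equal totals. From now on $Q$ refers to $G$. For independent $\xi_j$ with density $\rho$, write

$$F(\mathcal A)=\mathbb E\big[e^{-\Lambda^2Q(\xi)};\ \xi\in\mathcal A\big].\tag{2.6}$$

For an orientation $o$ of $H$, let $\mathcal A_o$ be the event that each wire $f$ is low if $o_f=0$ and high if $o_f=1$. Let $\mathcal A_*$ be the union of the $\mathcal A_o$ over exact $o$. Put $Z_*=\prod_fz_{4a_f}\ge e^{-n^5}$.

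**Proposition 2.2 (Concentration on exact orientations).** *Every event satisfies $F(\mathcal A)\le Z_*$, and*

$$F(\mathcal A_o)\ge2^{-n^2/4}Z_*\quad(o\text{ exact}),\qquad F(\mathcal A_*^c)\le(n+1)2^{-n^2}Z_*.$$

*Proof.* The inner vertices of wire $f$ contribute exactly the factor $W$ of Section 2.2, with $a=4a_f$. These factors are independent. The remaining factor is $e^{-\Lambda^2Q_0}\le1$, where $Q_0$ collects the old vertices and $*$. This proves the first bound.

By (2.3), the configurations in which some wire is neither low nor high contribute at most $n2^{-n^2}Z_*$. On $\mathcal A_o$, the wires give each old vertex four times its load under $o$, up to an error $4n\varepsilon=1/2$. Its slack link gives it between 0 and 2. If $o$ is not exact, some old vertex therefore misses its target by at least $5/2$. These events contribute at most $e^{-\Lambda^2}Z_*$ in total, which proves the last bound.

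Now let $o$ be exact. For each wire take the interval $J$ from (2.4), reflected about $1/2$ if $o_f=1$, and choose a point in it. Give all links of that wire this common value. The inner vertices then meet their targets. Slack values in $[1/4,3/4]$ can be chosen so that the old vertices do too. The vertex $*$ meets its target because the totals agree.

Require each wire to lie in the event of (2.4), or in its reflection, and each slack variable to lie within $\Lambda^{-2}$ of its chosen value. Then $Q_0\le(12n\Lambda^{-2})^2\le\Lambda^{-2}$. By independence and (2.1),

$$F(\mathcal A_o)\ge e^{-1}(4\Lambda^4)^{-n}(\alpha\Lambda^{-2})^nZ_*\ge2^{-n^2/4}Z_*.\qquad∎$$

## 3 The Gaussian bath

We need point probabilities for the margins of many independent rows. The dimension grows and the points lie far from the mean, so the estimate must have small relative error.

### 3.1 A local limit estimate

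The proof is the classical combination of exponential tilting and Fourier inversion; compare Barvinok and Hartigan [3]. Unmarked norms are Euclidean.

**Lemma 3.1 (Local limit).** *Let $S=Y_1+\dots+Y_m$ be a sum of independent random vectors in $\mathbb Z^D$ with characteristic functions $\chi_t$. Assume $\|Y_t-\mathbb EY_t\|\le s$, where $s\ge1$. Suppose that $h\ge\max\{D,\ln s\}$, that $m\ge h^{20}$, and that*

$$\sum_t(1-|\chi_t(\theta)|^2)\ge\frac mh\min\{1,s^2\|\theta\|^2\}\qquad(\theta\in[-\pi,\pi]^D).\tag{3.1}$$

*Then the covariance $\Sigma$ of $S$ is invertible. If $x\in\mathbb Z^D$ and $z=\Sigma^{-1/2}(x-\mathbb ES)$ has norm at most $h$, then, uniformly as $h\to\infty$,*

$$\mathbb P(S=x)=(1+o(1))(2\pi)^{-D/2}(\det\Sigma)^{-1/2}e^{-\|z\|^2/2}.$$

*Proof.* Letting $\theta\to0$ in (3.1) shows that the eigenvalues of $\Sigma$ are at least $ms^2/h$. They are at most $ms^2$. Put $V_t=\Sigma^{-1/2}(Y_t-\mathbb EY_t)$ and $V=\sum V_t$. Then $\|V_t\|\le h^{-9}$, and $V$ has identity covariance.

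For complex $\zeta$ with $\|\zeta\|\le2h^2$, Taylor expansion gives

$$\ln\mathbb Ee^{\zeta\cdot V_t}=\tfrac12\mathbb E(\zeta\cdot V_t)^2+O(h^{-7}\,\mathbb E|\zeta\cdot V_t|^2).$$

Summing over $t$, we get

$$\mathbb Ee^{\zeta\cdot V}=\exp\big(\tfrac12\zeta\cdot\zeta+O(h^{-3})\big).\tag{3.2}$$

Since $e^{z\cdot(V-z)}=1$ when $S=x$, Fourier inversion with $y=\Sigma^{1/2}\theta$ yields

$$\mathbb P(S=x)=(2\pi)^{-D}(\det\Sigma)^{-1/2}\int_{\Sigma^{1/2}[-\pi,\pi]^D}\mathbb Ee^{(z+\mathrm iy)\cdot(V-z)}\,dy.$$

The domain contains the ball $\|y\|\le h^2$. There the integrand is $(1+O(h^{-3}))e^{-\|z\|^2/2-\|y\|^2/2}$ by (3.2), which gives the main term.

For the remainder, tilt the law of $Y_t$ by $e^{z\cdot V_t}$. The tilted law has density at least $1/2$ with respect to the original. We have $1-|\chi_t(\theta)|^2=\mathbb E[1-\cos\theta\cdot(Y_t-Y_t')]$ for an independent copy $Y_t'$, so tilting reduces this quantity by a factor of at most four. Using $|\chi|\le e^{-(1-|\chi|^2)/2}$ and $ms^2\|\theta\|^2\ge\|y\|^2$, we bound the modulus of the integrand by

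$$2e^{-\|z\|^2/2}\big(e^{-\|y\|^2/(8h)}+e^{-m/(8h)}\big).$$

Outside the ball, the terms in parentheses integrate to at most

$$e^{-h^3/16}(16\pi h)^{D/2}+(2\pi s\sqrt m)^De^{-m/(8h)}=o(1).\qquad∎$$

### 3.2 The margins of the bath

Fix $C$ and a large integer $g\ge1/\alpha$. Let $j$ take $p\le g$ values, let $k$ take $\kappa$ values with $2\le\kappa\le g$, and let $l\in\{0,\dots,M-1\}$. Set

$$M=g^6,\qquad K=\kappa M,\qquad I=g^{500},\qquad R=Kg^{509C}.\tag{3.3}$$

Thus $K$ is the number of columns. Error terms below are uniform as $g\to\infty$ with $C$ fixed.

A *bath row* is a vector of $K$ nonnegative integers with sum $R$, drawn with probability proportional to its $w_\alpha$-weight. This is the symmetric Dirichlet–multinomial law. For each $j$, let $B_{j\cdot\cdot}$ be a sum of $I$ bath rows, with all rows independent. Its entries have mean $IR/K$. Its covariance is $v(\mathrm{Id}-\mathbf 1\mathbf 1^{\mathsf T}/K)$, where

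$$v=\frac{IR(R+K\alpha)}{K(K\alpha+1)},\qquad \frac{IR^2}{2K^2}\le v\le IR^2.\tag{3.4}$$

The *margins* of an array $(A_{jkl})$ are $\beta_{jk}=\sum_lA_{jkl}$ and $\gamma_{kl}=\sum_jA_{jkl}$. Let $\Pi$ be the orthogonal projection onto the arrays of the form $f_1(j,k)+f_2(k,l)$. Then $\Pi A$ is the shortest real array with the same margins as $A$. The usual row–column decomposition, applied for each $k$, gives

$$\|\Pi A\|^2=\frac1p\sum_{k,l}\gamma_{kl}^2+\frac1M\sum_{j,k}(\beta_{jk}-\bar\beta_k)^2,\qquad \bar\beta_k=\frac1p\sum_j\beta_{jk}.\tag{3.5}$$

The factor $1/M$ will make the block constraints soft.

**Proposition 3.2 (Bath probabilities).** *Let $A$ be an integer array with $\sum_{k,l}A_{jkl}=0$ for every $j$, and with $\|A\|\le g^{19}\sqrt v$. The probability that $B-\mathbb EB$ has the same margins as $A$ is*

$$(1+o(1))\,\Theta_0\,e^{-\|\Pi A\|^2/(2v)},$$

*where $\Theta_0>0$ does not depend on $A$.*

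*Proof.* Fix one value $k_0$. Record the margins $\beta_{jk}$ with $k\ne k_0$ and $\gamma_{kl}$ with $l\ne0$. Given the total for each $j$, these $D\le g^8$ numbers determine all the margins. We apply Lemma 3.1 to the contributions of the $m=pI$ rows, with $s=4R$ and $h=g^{25}$.

To check (3.1), take a coordinate $\vartheta$ of $\theta$ of largest absolute value. If it corresponds to $\beta_{jk}$, consider the columns $(k,0),(k_0,0)$ in the rows with that $j$. If it corresponds to $\gamma_{kl}$, consider the columns $(k,l),(k,0)$ in the rows with any one $j$. Moving a unit between these two columns changes the chosen coordinate by one and changes no other recorded coordinate.

Condition on the other entries of such a row, and let $t$ be the sum of the two remaining entries. The first of them is Binomial$(t,\xi)$, where $\xi$ has density $\rho$. By (2.1), its law dominates $\alpha$ times the uniform law on $\{0,\dots,t\}$.

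The characteristic function of that uniform law has modulus at most $1-c_0\min\{1,t^2\vartheta^2\}$, for an absolute $c_0>0$. For $t|\vartheta|\le\pi$ this follows from $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$. Otherwise the modulus is at most $1/((t+1)\sin(\pi/(2t)))\le2/\pi$.

Since $t\le R$ and $\mathbb Et=2R/K$, each of the $I$ chosen rows satisfies

$$1-|\chi(\theta)|^2\ge c_0\alpha\,\mathbb E\min\{1,t^2\vartheta^2\}\ge\frac{4c_0\alpha}{K^2}\min\{1,R^2\vartheta^2\}\ge\frac{c_0\alpha}{4K^2D}\min\{1,s^2\|\theta\|^2\}.$$

This proves (3.1), because $pK^2D/\alpha\le g^{24}$.

Finally, $B-\mathbb EB$ has covariance $v\,\mathrm{Id}$ on the space of arrays with total zero for each $j$. Hence $v\|z\|^2$ in Lemma 3.1 is the least squared norm of such an array with the margins of $A$. This equals $\|\Pi A\|^2$. In particular $\|z\|\le h$. ∎

## 4 Simulating a network by margins

We now realize the measure (2.6), for an arbitrary network, inside $\Omega(r,b,c)$. The index $j$ runs over the links and $k$ over the vertices. Each link has one *top row*, $i=0$, and $I$ bath rows. For a table $X$ put

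$$\hat\xi_j(X)=X_{0,j,\mathrm{head}(j),0}\,/\,r_{0j}.$$

Say that $X$ is *near* a set $\mathcal A$ if $\hat\xi(X)$ is within sup-distance $1/4$ of a point of $\mathcal A$.

**Proposition 4.1 (Simulation).** *Fix $C$. Suppose we are given a network, a rational $0<\alpha<1$, and a sufficiently large integer $g$ that is at least the number of vertices, the total size, and $1/\alpha$. In time polynomial in $g$ and the length of $\alpha$, one can compute consistent margins with all entries at least $d^C$ and with $g\le N\le g^{509(C+1)}$. There are $\Lambda\in[g,2g]$ and $\Theta>0$ such that every measurable $\mathcal A$ satisfies*

$$\sum_{X\text{ near }\mathcal A}w_\alpha(X)\ge\frac\Theta2F(\mathcal A),\qquad \sum_{X\text{ not near }\mathcal A}w_\alpha(X)\le2\Theta\big(F(\mathcal A^c)+e^{-g^7}\big).\tag{4.1}$$

*Changing only the targets leaves $\Lambda$ unchanged and changes $\ln\Theta$ by a rational number computable in the same time.*

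*Proof.* **The margins.** Use the parameters (3.3) and (3.4), and put

$$T=\big\lceil g\sqrt{2pv}\,\big\rceil,\qquad \Lambda=\frac T{\sqrt{2pv}},\qquad T_j=Ta_j,\qquad \Delta=\Big\lceil\frac{g^{14}v}{KT}\Big\rceil,\qquad \mu=\frac{\Delta K}v.$$

For large $g$ we have $R\le T\le g^2\sqrt v$, $\Delta K\le g^{14}\sqrt v$, and $\mu T\ge g^{14}$. Define

$$\varphi_{jkl}=\mathbf 1\{k\text{ is not an end of }j\}+\mathbf 1\{l\ne0\}.$$

Each top row has two *open* cells, where $\varphi=0$. Its other cells are *closed*. The sum $\varphi_0=\sum_{k,l}\varphi_{jkl}$ is the same for all $j$. Thus $\Phi=\varphi_0-K\varphi$ is an integer array with total zero for each $j$. It satisfies $\Pi\Phi=\Phi$ and $|\Phi_{jkl}|\le2K$.

Choose greedily a nonnegative integer array $Y$, supported on $l=0$, with total $T_j$ for each $j$ and total $T\tau_k$ for each $k$. Let $b$ and $c$ be the margins of the array

$$\frac{IR}K+Y+\Delta\Phi,\tag{4.2}$$

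and let $r_{0j}=T_j$ and $r_{ij}=R$ for $1\le i\le I$. These margins are consistent.

Let $u$ be any choice of top rows, that is, a nonnegative integer array with totals $T_j$. It has $pK\le g^8$ entries, and

$$\|Y\|+\|u\|+\Delta\|\Phi\|\le2gT+2g^4\Delta K\le g^{19}\sqrt v.\tag{4.3}$$

By (3.4), every entry of (4.2) is therefore $(1+o(1))IR/K$. So the block sums are nearly constant, as are the column sums, and all margins are at least $R$. Also $d=(I+1)pK\le g^{509}$, so $R\ge d^C$. The total is $N=pIR+\sum T_j\le g^{509(C+1)}$.

**Summing out the bath.** Given $u$, the centered bath must have the margins of $Y-u+\Delta\Phi$. We have

$$\|\Pi(Y-u+\Delta\Phi)\|^2=\|\Pi(Y-u)\|^2+2\Delta K\langle\varphi,u-Y\rangle+\Delta^2\|\Phi\|^2.$$

Proposition 3.2 applies by (4.3). Uniformly in $u$, the tables with top rows $u$ have total weight

$$(1+o(1))\,\Theta_1e^{\mu\langle\varphi,Y\rangle}\;w_\alpha(u)\,e^{-\mu\langle\varphi,u\rangle}\,e^{-E(u)},\qquad E(u)=\frac{\|\Pi(Y-u)\|^2}{2v}.\tag{4.4}$$

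Here $\Theta_1$ depends on neither $u$ nor the targets.

**A product representation.** Generate $u$ as follows.

1. Draw independent $\xi_j$ with density $\rho$.
2. Independently give each closed cell the value $x\ge0$ with probability proportional to $w_\alpha(x)e^{-\mu\varphi x}$. Let $q_j$ be the closed total in row $j$, and let $q=\sum q_j$.
3. If every $q_j\le T_j$, put a Binomial$(T_j-q_j,\xi_j)$ amount $x_j$ in the open cell at the head of $j$, and the remainder in the open cell at its tail.

Recall that

$$w_\alpha(x)w_\alpha(t-x)=w_{2\alpha}(t)\binom tx\mathbb E[\xi^x(1-\xi)^{t-x}].$$

So the sum of (4.4) over any set $\mathcal U$ of top rows equals

$$(1+o(1))\,\Theta\;\mathbb E\big[\omega\, e^{-E(u)};\ u\in\mathcal U\big],\qquad \omega=\prod_j\frac{w_{2\alpha}(T_j-q_j)}{w_{2\alpha}(T_j)}.\tag{4.5}$$

We set $\omega=0$ if some $q_j>T_j$. The constant $\Theta$ depends on the targets only through the factor $e^{\mu\langle\varphi,Y\rangle}$, as required.

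**The exceptional event.** Let $\eta=g^{-5}$. Let $\mathcal T$ be the event that $q\le\eta T$ and $|x_j-T_j\xi_j|\le2\eta T$ for all $j$. Each closed entry $x$ satisfies

$$\mathbb Ee^{\mu x/2}=\Big(\frac{1-e^{-\mu\varphi}}{1-e^{-\mu(\varphi-1/2)}}\Big)^\alpha\le2.$$

Markov's and Hoeffding's inequalities give, for every $\xi$,

$$\mathbb P(\mathcal T^c\mid\xi)\le2^{g^8}e^{-\mu\eta T/2}+2p\,e^{-2\eta^2T/g}\le e^{-g^8}.\tag{4.6}$$

For $t\ge1$ we have $2\alpha/t\le w_{2\alpha}(t)\le t+1$. Each $T_j$ is polynomial in $g$, so $\omega\le e^{g^2}$ always. Hence $\mathcal T^c$ contributes at most $e^{-g^7}$ to the expectation in (4.5).

**Comparison with the network.** On $\mathcal T$ we have $\omega=1+o(1)$, since $w_{2\alpha}(t)/w_{2\alpha}(t-1)=1+(2\alpha-1)/t$. Apply (3.5) to $Y-u$. Its block term contributes to $E(u)$ at most

$$\frac{(2gT)^2}{2vM}=\frac{4pg^2\Lambda^2}{M}\le\frac{16}g.$$

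Its column term contributes $\Lambda^2\|\gamma/T\|^2$, where $\gamma$ is the column margin of $Y-u$.

Let $u^\xi$ have $T_j\xi_j$ and $T_j(1-\xi_j)$ in the open cells of row $j$, and zero elsewhere. Replacing $u$ by $u^\xi$ turns $\|\gamma/T\|^2$ into $Q(\xi)$. Both versions of $\gamma/T$ have norm at most $2g$, and on $\mathcal T$ we have $\|u-u^\xi\|_1\le6g\eta T$. Thus

$$|E(u)-\Lambda^2Q(\xi)|\le\frac{16}g+24g^2\eta\Lambda^2=o(1)\qquad\text{on }\mathcal T.$$

Finally, on $\mathcal T$ the condition $\xi\in\mathcal A$ makes every table with top rows $u$ near $\mathcal A$. Both bounds in (4.1) now follow from (4.5) and (4.6). ∎

## 5 The log-concave range

For $\alpha\ge1$ we enlarge the polytope of real tables, sample a continuous envelope, and round. This follows the dense methods of [9, 17] and [18, Section 5].

We use the theorem of Dyer, Frieze, and Kannan [8]. Suppose a convex body is given by a membership oracle, a ball inside it, and a ball containing it. Then one can estimate its volume within a factor $1+\epsilon$, and sample from it within total variation $\epsilon$ of uniform. The randomized running time is polynomial in the dimension, the encoding length of the balls, and $1/\epsilon$.

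**Proposition 5.1 (Dense sampling).** *The conclusion of Theorem 1.1(ii) holds for every fixed decomposable model.*

*Proof.* Discard the variables with one level, so that at most $\log_2d$ remain. Name one level of each variable $0$. The *support* of a cell is the set of its variables at nonzero levels. Write $x\preceq x'$ if $x'$ agrees with $x$ on the support of $x$. Call a cell *tied* if its support lies in a clique, and *free* otherwise.

By inclusion–exclusion, prescribing the margins is equivalent to prescribing $\sum_{x'\succeq x}X_{x'}$ for every tied $x$. The tied cells form a down-closed set in a poset whose intervals are Boolean lattices. Möbius inversion therefore expresses each tied entry as an integer affine function of the free entries, with linear coefficients of absolute value at most $d$.

Write $X(y)$ for the real table with free entries $y$. The integer tables correspond to the integer $y$ with $X(y)\ge0$. Rounding $y$ changes each entry of $X(y)$ by at most $s=d^2$. If there are no free cells, the table is unique and we are done.

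Put $\lambda=2\alpha d(2s+\alpha)$. The constant table $\lambda$ has margins at most $\lambda d\le(d+\alpha)^5$. Subtracting these leaves consistent nonnegative margins, which the product formula for decomposable models realizes [15]. We can thus compute $y^*$ with $X(y^*)\ge\lambda$.

Define

$$f(y)=\prod_x(X_x(y)+s+\alpha)^{\alpha-1}\qquad\text{on }P=\{y:X(y)\ge-s-\alpha\}.$$

For each cell $x$, adjoin $\lceil\alpha\rceil$ coordinates ranging between $0$ and $(X_x(y)+s+\alpha)^{(\alpha-1)/\lceil\alpha\rceil}$. This gives a convex body whose fiber over $y$ has volume $f(y)$. It contains a unit cube over $y^*$, and its coordinates are bounded by $N+d(s+\alpha)$. By [8] we can approximately integrate $f$ and sample from it.

Draw $y$ with density proportional to $f$, and round it to the nearest integer point $z$. If $X(z)\ge0$, accept with probability

$$\Gamma(\alpha)^dw_\alpha(X(z))/f(y).$$

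This is at most one, because

$$t^{\alpha-1}\le\frac{\Gamma(t+\alpha)}{\Gamma(t+1)}=\Gamma(\alpha)w_\alpha(t)\le(t+\alpha)^{\alpha-1}\qquad(t=0,1,\dots).\tag{5.1}$$

These bounds follow by integrating $\ln(u-1)<\Gamma'(u)/\Gamma(u)<\ln u$. The unit cube around each feasible $z$ lies in $P$. Hence an accepted table has law $\pi_\alpha$, and the acceptance probability is $\Gamma(\alpha)^dZ_\alpha/\int f$.

To bound this probability, put $\sigma=1/(2\alpha d)$ and $y'=(1-\sigma)y+\sigma y^*$. For $y\in P$ we have $X_x(y')-s\ge(1-\sigma)(X_x(y)+s+\alpha)$. By (5.1) and this change of variables,

$$\Gamma(\alpha)^dZ_\alpha\ge\int_{X(y')\ge s}\prod_x(X_x(y')-s)^{\alpha-1}dy'\ge(1-\sigma)^{\alpha d}\int f\ge\frac12\int f.$$

For sampling, run $O(\log(2/\epsilon))$ trials, and return the table obtained by rounding $y^*$ if all fail. For counting, estimate the acceptance probability from $O(\epsilon^{-2})$ trials and multiply by an estimate of $\Gamma(\alpha)^{-d}\int f$. It suffices to implement each draw and each acceptance test with error a small multiple of $\epsilon^3$. ∎

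## 6 Hardness and slow mixing

Let $H$ and $n$ be as in Section 2, with $n$ also large in terms of $C$. Apply Proposition 4.1 to the network $G$ with $g=n^7$. Its value of $\Lambda$ satisfies (2.2). Put

$$\delta=\frac1{3563(C+1)},\qquad\text{so that } N^\delta\le n.$$

Let $\Omega_o$ be the set of tables near $\mathcal A_o$. For $X\in\Omega_o$, rounding $\hat\xi_j(X)$ on any link of wire $f$ gives $o_f$. Let $\Omega_{\mathrm{bad}}$ consist of the tables that lie in no $\Omega_o$ with $o$ exact. Write $w_\alpha$ also for the total weight of a set. Since $e^{-g^7}\le2^{-n^2}Z_*$, Propositions 2.2 and 4.1 give

$$w_\alpha(\Omega_o)\ge\tfrac12\,2^{-n^2/4}\,\Theta Z_*\ \ (o\text{ exact}),\qquad w_\alpha(\Omega_{\mathrm{bad}})\le2(n+2)2^{-n^2}\Theta Z_*,\qquad Z_\alpha\le4\Theta Z_*.\tag{6.1}$$

*Proof of Theorem 1.1.* Part (ii) is Proposition 5.1. For (i), we decide whether $H$ has an exact orientation. The construction takes time polynomial in $n$, and $N$ is polynomial in $n$.

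Suppose first that a sampler exists. Read an orientation from its output, and accept if that orientation is exact. If $H$ has an exact orientation, then (6.1) gives $\pi_\alpha(\Omega_{\mathrm{bad}})=o(1)$, so we accept with probability at least $1/2-o(1)$. Otherwise we never accept. Thus NP = RP.

Suppose next that an estimator exists. Let $H'$ have the same links as $H$, with targets equal to the loads of an arbitrary orientation. Then $H'$ has an exact orientation, and it has the same $\Lambda$ and $Z_*$ as $H$. By (6.1), the ratio $(Z_\alpha/\Theta)/(Z'_\alpha/\Theta')$ is at least $2^{-n^2/4}/8$ if $H$ has an exact orientation. Otherwise it is at most $4(n+2)2^{-3n^2/4}$.

We can compute $\ln(\Theta/\Theta')$. Estimates of $Z_\alpha$ and $Z_\alpha'$ within a factor $2^n$, amplified by taking medians, therefore distinguish the two cases. This gives NP ⊆ BPP, which implies NP = RP. ∎

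*Proof of Theorem 1.2.* For (i), repeat the preceding proof with $\alpha=1-1/n$. All estimates were uniform subject to $n\ge\max\{1/\alpha,1/(1-\alpha)\}$, and $1/n\le N^{-\delta}$.

For (ii), let $H$ have two vertices of target 1, joined by two links of size 1, and let $n$ grow. There are two exact orientations $o,o'$, and they differ on both links. A table in $\Omega_o$ and a table in $\Omega_{o'}$ differ in every slice, except possibly those of the two slack links. So the chain cannot pass between these sets in one step.

We may assume $\pi_\alpha(\Omega_o)\le1/2$. All stationary flow out of $\Omega_o$ enters $\Omega_{\mathrm{bad}}$. By (6.1), the bottleneck ratio of $\Omega_o$ is at most

$$\frac{\pi_\alpha(\Omega_{\mathrm{bad}})}{\pi_\alpha(\Omega_o)}\le4(n+2)2^{-3n^2/4}.$$

The mixing time to distance $1/4$ is at least one quarter of the reciprocal of this ratio [16, Theorem 7.4]. It therefore exceeds $2^n\ge2^{N^\delta}$. ∎

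*Proof of Corollary 1.3.* The algorithm is Proposition 5.1. For hardness, give a single level to every variable outside the induced path. Each maximal clique meets the path in at most one edge, and each of the three edges lies in a maximal clique. The prescribed margins are then $r$, $b$, $c$, and some of their marginals. Their entries are at least $d^C$, and the tables and weights are those of $\Omega(r,b,c)$. ∎
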